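\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm I}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Egen}{\mathcal E_{\rm gen}}
\newcommand{\bc}{b_{\rm c}}
\newcommand{\fc}{f_{\rm c}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Can any kernel beat critical interpolation under label noise?\\
A universal phase diagram for kernel gradient flow}
\author{Claude}
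\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boncoraglio and Zdeborov\'a showed that, for a noisy linear rule and a sample size $n$ proportional to the dimension $d$, interpolation with a critical kernel has the lowest classification error among smooth dot-product kernels and training times. Could another kernel, optimizer or data distribution restore the advantage of early stopping? We consider an arbitrary input distribution and an arbitrary Gaussian-process rule, subject to one fourth-moment incoherence condition. We prove that the critical interpolator is asymptotically optimal among all classifiers whose score is affine in the labels. This class contains square-loss training with every kernel, including kernels adapted to the inputs. We also derive exact learning curves, uniformly in time up to interpolation, and find that the early-stopping boundary does not move. On the side where stopping helps, the error from zero initialization no longer decreases after time $2/\lambda_{\rm opt}$, where $\lambda_{\rm opt}$ is the optimal ridge; the constant $2$ is best possible. The results cover rules of degree $p$ with $n\asymp d^p$, growing covariance spikes and anisotropic targets. For the linear rule on the sphere the condition holds for all $n=o(d^2)$, and the optimality statement fails at $n\asymp d^2$.
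\end{abstract}

\section{Introduction}

A learner that fits noisy labels exactly is expected to pay for it in test error, and stopping early is the usual remedy \citep{yao2007,raskutti2014}. \citet{bz2026} recently showed that this price can be zero. They study kernel gradient flow in the Rules-and-Facts (RAF) model of \citet{farne2026}, in which a fraction $\varepsilon$ of the labels of a random halfspace is replaced by random signs. When $n/d$ has a finite positive limit, a smooth dot-product kernel acts only through the ratio $b$ of its higher-order part to its linear part. Early stopping helps exactly when
\begin{equation}
b<\bc:=\frac{\pi}{2(1-\varepsilon)^2}-1,
\label{eq:bc}
\end{equation}
and the interpolator with $b=\bc$ has the lowest error over all $b$ and all training times.

That result is restricted in two ways. The competing kernels form, in effect, a one-parameter family. The data have a linear rule with an isotropic target, and spherical or normalized Gaussian inputs with bounded covariance. Aligned targets, growing spikes and general structured inputs are explicitly left out \citep[Appendix~D]{bz2026}.

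\begin{center}\fbox{\parbox{0.92\columnwidth}{
\textbf{Question.} Is critical interpolation still optimal when every kernel is allowed to compete, and for which data is this true?}}\end{center}

For squared error, a comparison of all linear predictors needs only second moments. Classification error is not determined by second moments. A general kernel may put most of its weight on a few labels, or use weights on many scales. Its score then need not be approximately Gaussian, and the arccosine formula behind the earlier comparison is unavailable.

\paragraph{Main theoretical result.}
We remove both restrictions. For any input law and any Gaussian rule satisfying the incoherence condition~\eqref{eq:I} below, no learner that is affine in the labels has asymptotically smaller classification error than the critical interpolator. Its excess error equals a weighted probability of disagreeing with that interpolator (Theorem~\ref{thm:opt}). The proof does not identify the law of the competitor's score. It shows that the part of the rule missed by the critical interpolator is asymptotically independent of the competitor's decision.

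In the same setting we obtain the learning curves (Theorem~\ref{thm:curves}), the boundary~\eqref{eq:bc}, and a sharp bound on the optimal stopping time that does not depend on the data distribution (Theorem~\ref{thm:boundary}). Proposition~\ref{prop:sharp} shows that the incoherence condition is sharp already in the original RAF model.

\subsection*{Related work.}

\paragraph{The critical kernel.}
The ratio $\bc$ was identified by \citet{farne2026} for kernel ridge regression, and its dynamical role by \citet{bz2026}. We take from the latter paper the label decomposition, the form of the order parameters, and the monotonicity and late-time arguments used in Appendix~\ref{app:curves}. Neither paper compares the critical kernel with general kernels or treats sample sizes beyond $n\asymp d$.

\paragraph{Optimality for squared error.}
Under a matched Gaussian prior, tuned ridge regression minimizes squared error \citep{kimeldorf1970,dobriban2018}. It therefore beats gradient flow, with which \citet{ali2019} compare it at time $t=1/\lambda$. \citet{ghorbani2021} and \citet{mei2022} prove squared-error lower bounds for kernel methods in high dimension. These results do not bound classification error from below.

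\paragraph{Kernels beyond proportional scaling.}
The splitting of a kernel into a low-rank part, a bulk part and a self-induced ridge comes from \citet{elkaroui2010}, \citet{ghorbani2021} and \citet{misiakiewicz2022}. Sharp regression risks are known for $n\asymp d^p$ \citep{misiakiewicz2022,hulu2022,xiao2022} and under general feature-concentration assumptions \citep{saeed2024}. Gradient flow and other spectral methods are studied by \citet{ghosh2022} and \citet{lu2026}. For random features with $n\asymp d^2$, \citet{wen2025} show that Gaussian equivalence can fail and give a conditional replacement. These works analyze specified families of estimators, whereas our lower bound concerns all linear learners.

\paragraph{Probabilistic tools.}
We use the contraction criterion of \citet{nualart2005} and the Malliavin--Stein method \citep{nourdin2012}. Their use for asymptotic independence follows \citet{rosinski2014} and \citet{tudor2023}. Separating the largest weights of a threshold function from the others is an idea from \citet{servedio2007} and \citet{diakonikolas2010}. Our task is to verify the required estimates with no bound on the spectrum of the data and no condition on the competitor's weights.

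\section{Gaussian rules \& kernel dynamics}
\label{sec:setting}

\paragraph{Data model.}
For each $n$, the inputs $x^1,\dots,x^n$ and the test inputs $x=x^0$ and $x'$ are independent draws from a law on an arbitrary measurable space. Let $\phi$ be a measurable map from this space to the unit sphere of a separable Hilbert space $\mathcal H$. Let $W$ be an independent isonormal Gaussian process on $\mathcal H$; in finite dimension, $W(v)=w_\star^\top v$ with $w_\star\sim\N(0,\Id)$. The rule and its covariance are
\[
g_\star(x)=W(\phi(x)),\qquad \kappa(x,x')=\langle\phi(x),\phi(x')\rangle .
\]
The input law, $\mathcal H$ and $\phi$ may all change with $n$. Fix $0<\varepsilon<1$. Independently for each $i$, the label $y^i$ equals $\sign g_\star(x^i)$ with probability $1-\varepsilon$ and is a uniform random sign otherwise. With $\sign0=1$, the test error of a predictor $f$ is the random variable
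\[
\Egen(f)=\Prob_x\{\sign f(x)\ne\sign g_\star(x)\}.
\]
The original RAF model has $x$ uniform on the sphere of radius $\sqrt d$ and $\phi(x)=x/\sqrt d$. We write $a=(1-\varepsilon)\sqrt{2/\pi}$, so that $\bc=(1-a^2)/a^2$. Let $\Phi:\mathcal H\to\R^n$ have rows $\phi(x^i)$, and put
\[
C=\Phi\Phi^\top,\qquad S=\Phi^\top\Phi,\qquad c(x)=\Phi\phi(x).
\]
A scalar added to an operator stands for that multiple of the identity.

\paragraph{Incoherence.}
Our standing assumption is that, as $n\to\infty$,
\begin{equation}
\E D_n\to0,\qquad\text{where}\quad D_n=\max_{0\le i\le n}\ \sum_{0\le j\le n,\ j\ne i}\kappa(x^i,x^j)^4 .
\tag{I}\label{eq:I}
\end{equation}
The coordinates of the inputs need not be independent, and $\|C\|$ may diverge.

\paragraph{Kernel gradient flow.}
For a positive-semidefinite kernel $k$, let $K_{ij}=k(x^i,x^j)$ and $k(x)_i=k(x^i,x)$. Fix a ridge $\ell\ge0$ and an independent initialization $\bm a_0\sim\N(0,\delta_0\Id_n)$, with $\delta_0\ge0$. The flow $\dot{\bm a}_\tau=y-(K+\ell)\bm a_\tau$ gives the predictor
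\begin{equation}
f_\tau(x)=k(x)^\top\bigl[A_\tau(K+\ell)\,y+e^{-\tau(K+\ell)}\bm a_0\bigr],\qquad A_\tau(z)=\frac{1-e^{-\tau z}}{z}.
\label{eq:flow}
\end{equation}
For $\ell=0$ and $K\succ0$, the endpoint $f_\infty(x)=k(x)^\top K^{-1}y$ fits every label exactly. If $K+\ell$ is singular we set $f_\infty=0$.

\paragraph{Admissible kernels.}
A bar denotes a matrix built from all of $x^0,\dots,x^n$. A sequence of positive-semidefinite kernels with $\sup_{n,x}k(x,x)<\infty$ is \emph{admissible with ratio $b>0$} if
\[
k=k_{\rm lo}+\kappa+k_{\rm hi},
\]
where
\begin{itemize}
\item $k_{\rm lo}$ is positive semidefinite and has rank $o(n)$;
\item $k_{\rm hi}(x,x)=b_n\to b$ and $n\,\E k_{\rm hi}(x,x')^2\to0$;
\item for some fixed $b_0>0$, $\bar K\succeq b_0(\Id+\bar C)$ with probability tending to one.
\end{itemize}
It is \emph{critical} if $b=\bc$. Taking the coefficient of $\kappa$ to be one is a choice of units: $\tau,\ell,\delta_0$ are the reduced time, ridge and initialization variance of \citet{bz2026}.

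Admissible kernels of every ratio exist whenever~\eqref{eq:I} holds. Indeed, let $\sigma(r)=\sum_j\sigma_jr^j$ have nonnegative summable coefficients, with $\sigma_1>0$ and $\sigma_j>0$ for some $j\ge4$. For $k=\sigma(\kappa)/\sigma_1$, take $k_{\rm lo}=\sigma_0/\sigma_1$ and $b=\sum_{j\ge2}\sigma_j/\sigma_1$. Then $|k_{\rm hi}|\le b\kappa^2$, and Gershgorin's theorem gives $\bar K\succeq\bar C+(\sigma_j/\sigma_1)(1-D_n)\Id$.

\section{Universal learning curves and the stopping boundary}
\label{sec:curves}

The data enter the learning curves through one spectral measure for each test input. Define the probability measure $\nu_x$ on $[0,\infty]$ by
\[
\int\psi\,d\nu_x=\E\bigl[\langle\phi(x),\psi(S)\phi(x)\rangle\bigm|x\bigr].
\]
To state limits, we assume in this section that
\begin{equation}
\nu_x\text{ converges in law to a possibly random measure }\nu,\text{ with }\nu(\{0\})<1\text{ a.s.}
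\tag{S}\label{eq:S}
\end{equation}
By compactness, the convergence always holds along subsequences. The requirement $\nu(\{0\})<1$ excludes test inputs at which the flow learns nothing. An atom at infinity represents diverging eigenvalues.

With $\beta=b+\ell$, set $r_\tau(s)=e^{-\tau(s+\beta)}$ and $F_\tau(s)=sA_\tau(s+\beta)$. Define
\begin{equation}
\begin{gathered}
m_\tau=a\int F_\tau\,d\nu,\qquad
q_\tau=\int\Bigl[a^2\Bigl(1+\frac{\bc}{s}\Bigr)F_\tau^2+\delta_0\,s\,r_\tau^2\Bigr]d\nu,\\
\mathcal E(\tau)=\frac1\pi\,\E\arccos\frac{m_\tau}{\sqrt{q_\tau}},
\end{gathered}
\label{eq:mq}
\end{equation}
where the integrands are extended to $s=0$ and $s=\infty$ by continuity.

\begin{theorem}[Learning curves]\label{thm:curves}
Assume~\eqref{eq:I} and~\eqref{eq:S}, and let $k$ be admissible with ratio $b$. For every $\tau_0>0$,
\[
\sup_{\tau_0\le\tau\le\infty}\bigl|\Egen(f_\tau)-\mathcal E(\tau)\bigr|\to0\quad\text{in probability.}
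\]
\end{theorem}

\citet{bz2026} take the high-dimensional limit at fixed time and let time grow afterwards. The uniformity above shows that these limits commute. It also covers stopping times $\tau\ge\tau_0$ chosen after seeing the labels.

\paragraph{The boundary does not depend on the data distribution.}
Call $\nu$ \emph{spread} if its restriction to $(0,\infty]$ is not concentrated at a single point. If $\nu$ is not spread and $\delta_0=0$, the ratio $m_\tau/\sqrt{q_\tau}$ is constant in time.

\begin{theorem}[Stopping boundary]\label{thm:boundary}
Under~\eqref{eq:S}, the curve~\eqref{eq:mq} has the following properties.
\begin{enumerate}
\item[(a)] If $\beta\ge\bc$, it is nonincreasing on $(0,\infty]$.
\item[(b)] If $\beta<\bc$ and $\delta_0=0$, it is nondecreasing on $[2/(\bc-\beta),\infty]$.
\item[(c)] If $\beta<\bc$ and $\nu$ is deterministic and spread, it is eventually strictly increasing, for every $\delta_0\ge0$.
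\end{enumerate}
The monotonicity in (a) and (b) is strict if $\nu$ is spread with positive probability. The constant $2$ in (b) cannot be lowered, even in the original RAF model.
\end{theorem}

For $b<\bc$, the optimal reduced ridge is $\bc-b$. In unreduced units, part~(b) therefore says that unregularized training from zero need never run beyond $t=2/\lambda_{\rm opt}$. Both theorems are proved in Appendix~\ref{app:curves}.

\paragraph{Polynomial sample sizes and structured inputs.}
Let $Q_p$ be the Gegenbauer polynomial of degree $p\ge1$ for the sphere in $\R^d$, with $Q_p(1)=1$. Let $N_p\sim d^p/p!$ be the dimension of the spherical harmonics of degree $p$. The \emph{degree-$p$ rule} has inputs uniform on the sphere of radius $\sqrt d$ and $\kappa(x,x')=Q_p(x^\top x'/d)$. The case $p=1$ is the original RAF model.

\begin{proposition}[Examples]\label{prop:examples}\leavevmode
\begin{enumerate}
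\item[(a)] The degree-$p$ rule satisfies~\eqref{eq:I} whenever $n=o(d^{2p})$.
\item[(b)] For this rule, let $n/N_p\to\alpha\in(0,\infty)$. Then~\eqref{eq:S} holds with $\nu=\alpha\rho_\alpha$ on $(0,\infty]$, where $\rho_\alpha$ is the Marchenko--Pastur law of mean one and ratio $\alpha$. Suppose $\sigma$ has nonnegative summable Taylor coefficients, with $\sigma_p>0$ and $\sigma_j>0$ for some $j>2p$. Then $\sigma(x^\top x'/d)$ is, after rescaling, admissible with
\[
b=\frac1{\sigma_p}\sum_{j>p}\sigma_j .
\]
For $p=1$, every kernel allowed by \citet{bz2026} is admissible after rescaling, with their value of $b$.
\item[(c)] Let $x\sim\N(0,\Sigma)$ and let the rule be $\sign(w^\top x)$ with $w\sim\N(0,\Omega)$, so that $\phi(x)=\Omega^{1/2}x/\|\Omega^{1/2}x\|$. Then~\eqref{eq:I} holds if, for some fixed $\eta\in(0,2)$,
\[
n\le d_{\rm eff}^{\,2-\eta},\qquad d_{\rm eff}=\frac{(\Tr\Sigma\Omega)^2}{\Tr[(\Sigma\Omega)^2]}.
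\]
\end{enumerate}
\end{proposition}

For $p=1$, part~(b) recovers the generalization curve and the boundary of \citet{bz2026}. The same curve then reappears at every scale $n\asymp d^p$. For example, the RBF kernel $e^{-\eta(1-x^\top x'/d)}$ has exactly one critical bandwidth for each degree, given by $\sum_{j>p}p!\,\eta^{j-p}/j!=\bc$. Part~(c) permits alignment between target and inputs. With $\Omega=\Id$ and $n\asymp d$, it permits a spike of size $d^\gamma$ over an identity bulk, or eigenvalues proportional to $j^{-\gamma}$, for every $0<\gamma<3/4$.

\section{Critical interpolation is optimal among all kernels}
\label{sec:opt}

We now drop every structural condition on the competing kernel. A \emph{linear learner} is a predictor
\[
f(x)=h_0(x)+h(x)^\top y,
\]
where $h_0(x)\in\R$ and $h(x)\in\R^n$ are arbitrary measurable functions of $x$, the training inputs and an independent random seed. They may also use $n$, $\varepsilon$, $\kappa$ and the input law.

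This class contains~\eqref{eq:flow} for every kernel, ridge and time, including those computed from the inputs. It contains square-loss training of random-feature models and linearized networks by stochastic, accelerated or preconditioned gradient steps, with schedules that do not depend on the labels. It also contains nearest-neighbor voting.

We allow somewhat more. A \emph{committee} is a classifier
\[
\hat y(x)=\Psi_x\bigl(\sign f_1(x),\dots,\sign f_J(x)\bigr)\in\{-1,1\},
\]
where $J$ is fixed, the $f_j$ are linear learners, and the Boolean function $\Psi_x$ may depend on $x$, the training inputs and the seed. Finally, define
\begin{equation}
\begin{gathered}
\hat g(x)=\frac1a\,c(x)^\top(C+\bc)^{-1}y,\qquad
\chi(x)=c(x)^\top(C+\bc)^{-1}c(x)\in[0,1),\\
\omega(x)=\erf\frac{\hat g(x)}{\sqrt{2(1-\chi(x))}} .
\end{gathered}
\label{eq:omega}
\end{equation}

\begin{theorem}[Optimality of critical interpolation]\label{thm:opt}
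Assume~\eqref{eq:I}, and let $\fc$ be the interpolating endpoint of a critical admissible kernel. For every sequence of committees,
\begin{equation}
\Egen(\hat y)=\Egen(\fc)+\E_x\Bigl[|\omega(x)|\,\ind\{\hat y(x)\ne\sign\fc(x)\}\Bigr]+o_{\Prob}(1).
\label{eq:excess}
\end{equation}
In particular, $\Egen(f)\ge\Egen(\fc)-o_\Prob(1)$ for every sequence of linear learners.

If~\eqref{eq:S} also holds, then, in probability,
\begin{equation}
\Egen(\fc)\to\mathcal E_\star:=\frac1\pi\,\E\arccos\Bigl(\int\frac{s}{s+\bc}\,\nu(ds)\Bigr)^{1/2},
\label{eq:Estar}
\end{equation}
and $\Egen(\hat y)\to\mathcal E_\star$ if and only if $\Prob_x\{\hat y(x)\ne\sign\fc(x)\}\to0$.
\end{theorem}

Equation~\eqref{eq:excess} has the form of the excess-risk identity for a Bayes classifier. Within the class of committees, the critical interpolator plays that role while fitting all the random labels. The proof is in Appendix~\ref{app:opt}.

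\paragraph{The incoherence condition is sharp.}
For the original RAF model, Theorem~\ref{thm:opt} applies to the kernel
\begin{equation}
k=\kappa+\tfrac b2(\kappa^2+\kappa^8)
\label{eq:badkernel}
\end{equation}
with $b=\bc$ whenever $n=o(d^2)$. This range cannot be enlarged.

\begin{proposition}[Failure at $n\asymp d^2$]\label{prop:sharp}
In the original RAF model, let $n=\lfloor\theta d^2\rfloor$ with $\theta>0$ fixed, and let $\ell=\delta_0=0$. For every $b>0$, there are deterministic times $\tau_n$ such that the flow of the kernel~\eqref{eq:badkernel} satisfies
\[
\E\,\Egen(f_{\tau_n})\to0,\qquad\liminf\E\,\Egen(f_\infty)>0 .
\]
Moreover, $\E D_n\le147\,\theta$, and the analogue of~\eqref{eq:I} with $|\kappa|^p$ in place of $\kappa^4$ holds for every $p>4$.
\end{proposition}

Thus~\eqref{eq:I} cannot be weakened to a small constant bound, and its exponent cannot be raised. The mechanism is the variance peak known in regression as multiple descent \citep{liang2020,misiakiewicz2022}. Both propositions are proved in Appendix~\ref{app:examples}.

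\section{Discussion and Conclusion}

For incoherent Gaussian rules, the critical ratio depends on the noise level alone. No choice of kernel, regularizer or stopping time made without looking at the labels improves on critical interpolation under square loss.

Some restriction on the competitor is necessary. In the original model, $\mathcal E_\star$ is of order $\alpha^{-1/2}$ for large $\alpha$, whereas the Bayes error computed by \citet{farne2026} is of order $\alpha^{-1}$. By Theorem~\ref{thm:opt}, any gain requires a nonlinear use of the labels, as with other losses or feature learning.

Our results are asymptotic and give no rates. Theorems~\ref{thm:curves} and~\ref{thm:boundary} concern kernels whose bulk part matches the covariance of the rule. A mismatched kernel obeys the lower bound of Theorem~\ref{thm:opt}, but we do not determine when it should be stopped. The question raised by \citet{bz2026}, of how a trained network might acquire a critical geometry, remains open.

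\appendix

\section{From an admissible kernel to an effective predictor}
\label{app:kernel}

In this appendix we show that $f_\tau$ can be replaced, uniformly in time, by
\[
\tilde f_\tau(x)=c(x)^\top\bigl[A_\tau(C+\beta)\,y+e^{-\tau(C+\beta)}\bm a_0\bigr].
\]

\paragraph{Notation.}
Put $N=n+1$, $\phi_i=\phi(x^i)$ and $E=C-\Id$, and let $E^{\circ p}$ be the entrywise power. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices. The letter $M$ denotes constants independent of $n$ and of the variable $\zeta$ below. We give $x^0$ its own label and initial coefficient, which yields vectors $\bar y,\bar{\bm a}_0\in\R^N$. The $N$ examples are then exchangeable. Note that $n\,\E\kappa(x,x')^4\le\E D_n$.

\paragraph{Label moments.}
Let $\xi_i=y^i-ag_\star(x^i)$. Standard Gaussians $Z,Z'$ with correlation $r$ satisfy $\E[Z\sign Z']=r\sqrt{2/\pi}$ and $\E[\sign Z\sign Z']=\frac2\pi\arcsin r$. Hence, conditionally on the inputs and for all $v\in\mathcal H$,
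\begin{equation}
\E[\xi_iW(v)]=0,\qquad\E[\xi\xi^\top]=(1-a^2)\Id+Y,\qquad\E[yy^\top]=a^2(C+\bc)+Y,
\label{eq:moments}
\end{equation}
where $Y_{ij}=a^2(\arcsin E_{ij}-E_{ij})$. In particular $|Y_{ij}|\le|E_{ij}|^3$, and $\|\bar Y\|_F^2\le ND_n$.

\paragraph{The flow is a superposition of resolvents.}
We may assume $b_0\le\min(1,\beta)$. Let $\mathcal C$ be the clockwise boundary of the sector $|\arg(\zeta-b_0/2)|\le\pi/4$. For $z\ge b_0$, Cauchy's formula gives
\begin{equation}
e^{-\tau z}=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-\tau\zeta}}{z-\zeta}\,d\zeta,\qquad
A_\tau(z)=\frac1z-\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-\tau\zeta}}{\zeta(z-\zeta)}\,d\zeta .
\label{eq:cauchy}
\end{equation}
For $\zeta\in\mathcal C\cup\{0\}$ we have $|z-\zeta|\ge z/3$, and therefore
\begin{equation}
|z-\zeta|\ge(z+|\zeta|)/7 .
\label{eq:sector}
\end{equation}
On $\mathcal C$, the function $\sup_{\tau\ge\tau_0}|e^{-\tau\zeta}|$ is integrable against every power of $|\zeta|$.

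\paragraph{Leave-one-out weights form a bounded matrix.}
Let $T\succeq b_0(\Id+\bar C)$ be an $N\times N$ matrix with diagonal entries at most $M$. For $\zeta\in\mathcal C\cup\{0\}$, put
\[
G=(T-\zeta)^{-1},\qquad\Delta=\operatorname{diag}G,\qquad B=\Id-\Delta^{-1}G .
\]
Let $T_{(m)}$ be $T$ without row and column $m$, and let $t_m$ be column $m$ without its diagonal entry. By Schur's formula, row $m$ of $B$ has a zero in position $m$ and otherwise equals $(T_{(m)}-\zeta)^{-1}t_m$. These are the weights used to predict example $m$ from the others. The same formula gives
\[
1/G_{mm}=T_{mm}-\zeta-t_m^\top(T_{(m)}-\zeta)^{-1}t_m .
\]
By~\eqref{eq:sector}, the last term has modulus at most $7\,t_m^\top T_{(m)}^{-1}t_m\le7T_{mm}$. Using also $\bar C\preceq T/b_0$, we obtain
\begin{equation}
\|G\|\le\frac{M}{1+|\zeta|},\qquad\|\Delta^{-1}\|\le M(1+|\zeta|),\qquad\|B\|\le M,\qquad\|G\bar C^{1/2}\|\le M .
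\label{eq:loo}
\end{equation}

\begin{lemma}\label{lem:reduction}
Assume~\eqref{eq:I}, let $k$ be admissible and let $\tau_0>0$. Then $\sup_{\tau_0\le\tau\le\infty}|f_\tau(x)-\tilde f_\tau(x)|\to0$ in probability. Moreover, $|\partial_\tau\tilde f_\tau(x)|\le e^{-b_0\tau/4}\,\Theta$ for all $\tau\ge\tau_0$, where $\E\Theta\le M$.
\end{lemma}

\begin{proof}
Work on the event $\mathcal G=\{\bar K\succeq b_0(\Id+\bar C)\}$, which is invariant under permutations of the examples. Let $G,\Delta,B$ correspond to $T=\bar K+\ell$, and $\tilde G,\tilde\Delta,\tilde B$ to $T=\bar C+\beta$. Put $G'=(\bar C+\beta+\bar K_{\rm lo}-\zeta)^{-1}$, which also obeys the first bound in~\eqref{eq:loo}.

The matrix $G'-\tilde G$ has rank $o(N)$. Also $G-G'=-G(\bar K_{\rm hi}-b)G'$, and $\E\|\bar K_{\rm hi}-b\|_F^2=o(N)$. Thus $\E\ind_{\mathcal G}\|G-\tilde G\|_F^2\le o(N)/(1+|\zeta|)^2$, uniformly in $\zeta$. Now
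\[
Z:=B-\tilde B=\tilde\Delta^{-1}\tilde G-\Delta^{-1}G
=\Delta^{-1}(\tilde G-G)+\Delta^{-1}(\Delta-\tilde\Delta)\tilde\Delta^{-1}\tilde G .
\]
By~\eqref{eq:loo}, there is a positive sequence $\eta_n\to0$, independent of $\zeta$, such that $\E\ind_{\mathcal G}\|Z\|_F^2\le N\eta_n$. Moreover, $\|Z\|\le M$ and $\|Z\bar C^{1/2}\|\le M(1+|\zeta|)$ on $\mathcal G$.

Since $\Tr\bar C=N$, at most $N/\Lambda$ eigenvalues of $\bar C$ exceed $\Lambda$. Splitting the spectrum at $\Lambda$ gives
\[
\|Z\bar C^{1/2}\|_F^2\le\Lambda\|Z\|_F^2+M(1+|\zeta|)^2N/\Lambda .
\]
By~\eqref{eq:moments}, the mean of $\|Z\bar y\|^2+\|Z\bar{\bm a}_0\|^2$ given the inputs is at most
\[
\|Z\bar C^{1/2}\|_F^2+(1+\delta_0)\|Z\|_F^2+M\sqrt{ND_n}\,\|Z\|_F .
\]
Take $\Lambda=\eta_n^{-1/2}$. Exchangeability yields, uniformly in $\zeta$,
\[
\E\ind_{\mathcal G}\bigl(|(Z\bar y)_0|^2+|(Z\bar{\bm a}_0)_0|^2\bigr)\le(1+|\zeta|)^2\,o(1).
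\]
By~\eqref{eq:cauchy}, $f_\tau(x)-\tilde f_\tau(x)$ is the value of $(Z\bar y)_0$ at $\zeta=0$ plus an integral of $(Z\bar y)_0$ and $(Z\bar{\bm a}_0)_0$ over $\mathcal C$, with weights bounded by $M|e^{-\tau_0\zeta}|$. Hence $\E\ind_{\mathcal G}\sup_\tau|f_\tau(x)-\tilde f_\tau(x)|\to0$.

For the second claim, \eqref{eq:cauchy} gives
\[
\partial_\tau\tilde f_\tau(x)=\frac1{2\pi i}\int_{\mathcal C}e^{-\tau\zeta}\bigl[(\tilde B\bar y)_0-\zeta(\tilde B\bar{\bm a}_0)_0\bigr]d\zeta .
\]
By exchangeability,
\begin{equation}
\E|(\tilde B\bar y)_0|^2=N^{-1}\E\|\tilde B\bar y\|^2\le M,
\label{eq:second}
\end{equation}
and likewise for $\bar{\bm a}_0$. It remains to use $|e^{-\tau\zeta}|\le e^{-b_0\tau/4}|e^{-\tau_0\zeta/2}|$.
\end{proof}

\section{Gaussian limits and independence for sums of labels}
\label{app:chaos}

We first expand the labels in Wiener chaos and show that the weights of the effective predictor are well spread out. We then prove one identity for characteristic functions. It supplies both the central limit theorem and the independence statement needed later.

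\paragraph{Chaos expansion.}
Enlarge $\mathcal H$ by orthonormal vectors $e_0,\dots,e_n$ orthogonal to it, and extend $W$ accordingly. Choose $z_\varepsilon$ with $\Prob(|W(e_i)|\le z_\varepsilon)=\varepsilon$. The labels can be realized as
\[
y^i=\sign W(e_i)\ \text{ if }|W(e_i)|\le z_\varepsilon,\qquad y^i=\sign W(\phi_i)\ \text{ otherwise.}
\]
Thus $\xi_i$ is a fixed odd function of $(W(\phi_i),W(e_i))$. Writing $I_p$ for the multiple Wiener integral, we have
\[
\xi_i=\sum_{p\text{ odd}}I_p(\Xi_{p,i}),\qquad\sum_pp!\,\gamma_p^2=1-a^2,\qquad\gamma_p:=\|\Xi_{p,i}\|\le1 .
\]
Here $\Xi_{p,i}$ is a copy of a fixed symmetric tensor on the plane spanned by $\phi_i$ and $e_i$. Let $P_i$ be the projection onto this plane. For $i\ne j$ we have $P_i\phi_j=C_{ij}\phi_i$ and $P_ie_j=0$. Consequently,
\begin{equation}
\|P_iP_j\|=|C_{ij}|\ \text{ for all }i,j,\qquad
P_i^{\otimes p}\,\Xi_{p,j}=\alpha_pC_{ij}^p\,\phi_i^{\otimes p}\ \text{ for }i\ne j,
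\label{eq:planes}
\end{equation}
where $\alpha_p=\langle\Xi_{p,j},\phi_j^{\otimes p}\rangle$ satisfies $|\alpha_p|\le\gamma_p$ and $\alpha_1=0$.

For $h\in\R^n$, write $h^{[p]}=\sum_ih_i\Xi_{p,i}$. For $p\ge5$, Gershgorin's theorem gives $\|E^{\circ p}\|\le D_n$, so that
\begin{equation}
\|h^{[p]}\|^2=\gamma_p^2\|h\|^2+\alpha_p^2\,h^\top E^{\circ p}h\le(1+D_n)\gamma_p^2\|h\|^2\qquad(p\ge5).
\label{eq:tail}
\end{equation}
Given the rule and the inputs, the labels are independent with variance $\varepsilon(2-\varepsilon)$. Hence, conditionally on the inputs,
\begin{equation}
\Var\bigl(W(v)+h^\top\xi\bigr)\ge\varepsilon\|h\|^2\qquad(v\in\mathcal H).
\label{eq:varlower}
\end{equation}
Here and below, $\mathcal H$ denotes the original space.

We write $\otimes_r$ for the contraction of $r$ indices. If a symmetric tensor of order $p$ is viewed as a matrix with $r$ input and $p-r$ output indices, then $\mathsf u\otimes_r\mathsf v$ is the matrix product $\mathsf u\mathsf v^\top$. Therefore $\|\mathsf u\otimes_r\mathsf u\|^{1/2}$ is a Schatten $4$-norm, and
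\begin{equation}
\|\mathsf u\otimes_r\mathsf v\|\le\|\mathsf u\otimes_r\mathsf u\|^{1/2}\,\|\mathsf v\| .
\label{eq:schatten}
\end{equation}

\paragraph{The effective weights are regular.}
Call a sequence $u\in\R^n$ \emph{regular} if $\|u\|$ is bounded and
\begin{equation}
\|u\|_\infty\to0,\qquad\|E^{\circ3}u\|\to0,\qquad\|u^{[p]}\otimes_ru^{[p]}\|\to0\quad(p\ge3\text{ odd},\ 1\le r<p).
\label{eq:regular}
\end{equation}
Regular sequences form a vector space. If $D_n\to0$, they also satisfy $\|E^{\circ p}u\|\to0$ for $p\ge5$. They satisfy $\|Yu\|\to0$ as well, since $\|Y-a^2E^{\circ3}/6\|\le D_n$ by Gershgorin's theorem.

We need one moment inequality. For a deterministic bounded operator $T$ on $\mathcal H$ and an even integer $p$, put $\mathsf m=\E\,\phi(x)^{\otimes p}$. Then
\begin{equation}
\E\langle\phi(x),T\phi(x')\rangle^p=\langle\mathsf m,T^{\otimes p}\mathsf m\rangle\le\|T\|^p\|\mathsf m\|^2=\|T\|^p\,\E\kappa(x,x')^p .
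\label{eq:tensor}
\end{equation}

\begin{lemma}\label{lem:regular}
Assume~\eqref{eq:I}, and fix $\beta>0$ and $\tau\in(0,\infty]$. Then $u=A_\tau(C+\beta)c(x)$ satisfies $\|u\|\le M$, and the limits~\eqref{eq:regular} hold in probability.
\end{lemma}

\begin{proof}
\emph{Small coordinates.} Let $z=\beta-\zeta$ with $\zeta\in\mathcal C\cup\{0\}$, and let $S_i=S-\phi_i\phi_i^\top$. The Sherman--Morrison formula gives
\[
[(C+z)^{-1}c(x)]_i=z\,[(C+z)^{-1}]_{ii}\;\langle\phi_i,(S_i+z)^{-1}\phi_0\rangle .
\]
By~\eqref{eq:sector}, the factor $z[(C+z)^{-1}]_{ii}$ and the operator $(S_i+z)^{-1}$ are bounded by $M$. This operator is independent of $(x^0,x^i)$. Apply~\eqref{eq:tensor} to its real and imaginary parts, and then apply Minkowski's inequality to~\eqref{eq:cauchy}. For each even $p$, we get
\begin{equation}
\E\|u\|_p^p\le M\,n\,\E\kappa(x,x')^p .
\label{eq:deloc}
\end{equation}
For $p=4$ the right side tends to zero.

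\emph{The cubic term.} Let $B$ be the real $N\times N$ matrix whose row $B_m$ is the vector $u$ obtained with $x^m$ as the test input, padded with a zero in position $m$. By~\eqref{eq:cauchy} and~\eqref{eq:loo}, $\|B\|\le M$; in particular $\|u\|\le M$. Exchangeability gives
\[
\E\|E^{\circ3}u\|^2\le N^{-1}\E\|B\bar E^{\circ3}\|_F^2\le M\,\E D_n\to0 .
\]

\emph{Contractions.} In this step indices run over $0,\dots,n$, and we omit the bar on $C$. Viewing the tensors as matrices,
\[
\|B_m^{[p]}\otimes_rB_m^{[p]}\|^2=\langle\mathsf T,B_m^{\otimes4}\rangle,\qquad
\mathsf T_{ijkl}=\Tr\bigl(\Xi_{p,i}\Xi_{p,j}^\top\Xi_{p,k}\Xi_{p,l}^\top\bigr).
\]
Insert the projections $P_i,P_j,P_k,P_l$ between consecutive factors. By~\eqref{eq:planes},
\[
|\mathsf T_{ijkl}|\le|C_{ij}C_{kl}|^r\,|C_{jk}C_{li}|^{p-r}.
\]
One of $r$ and $p-r$ is at least two; by symmetry, suppose it is $p-r$. Then
\[
\mathsf T_{ijkl}^2\le\tfrac12\bigl(C_{ij}^4+C_{kl}^4\bigr)\,C_{jk}^4C_{li}^4 .
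\]
Each product on the right runs along a path with three edges. The right side therefore sums to at most $N(1+D_n)^3$, and the terms $i=j=k=l$ contribute exactly $N$ to this sum. So on the event $\{D_n\le1\}$, the tensor $\mathsf T$ with those entries removed has squared norm at most $7ND_n$. On the other hand,
\[
\Bigl\|\sum_mB_m^{\otimes4}\Bigr\|^2=\sum_{m,m'}(BB^\top)_{mm'}^4\le N\|B\|^8 .
\]
Average over $m$, and use Cauchy--Schwarz and exchangeability:
\[
\E\,\ind\{D_n\le1\}\,\|u^{[p]}\otimes_ru^{[p]}\|^2\le\E\|u\|_4^4+M\,\E\sqrt{D_n}\to0 .\qedhere
\]
\end{proof}

\paragraph{Freezing the inputs.}
Place the experiments for all $n$ on one probability space. If countably many functions of the inputs tend to zero in probability, every subsequence has a further subsequence along which they all tend to zero almost surely. To prove that a bounded conditional expectation tends to zero in probability, we may therefore treat the inputs and the seed as deterministic sequences along which these limits hold. We call this \emph{freezing the inputs}.

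\paragraph{A regular sum decouples from every other sum.}
In the next lemma, $V$ need not be asymptotically Gaussian.

\begin{lemma}\label{lem:decouple}
Fix a deterministic sequence of inputs with $D_n\to0$. Let
\[
U=W(w)+u^\top\xi,\qquad V=W(v)+h^\top\xi,\qquad w,v\in\mathcal H .
\]
Suppose that $u$ is regular, that $\|w\|$, $\|\Phi w\|$ and $\Var V$ are bounded, and that $\|\Phi w\|_\infty\to0$. Then
\[
\E e^{i(U+V)}=e^{-\frac12\Var U-\Cov(U,V)}\;\E e^{iV}+o(1).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:moments}, $\Var U$ is bounded, and by~\eqref{eq:varlower}, so is $\|h\|$. By~\eqref{eq:tail}, discarding the chaoses of order above $P$ changes $U$ and $V$ in $L^2$ by an amount that tends to zero as $P\to\infty$, uniformly in $n$. It therefore suffices to prove the formula for the truncated variables, which we still call $U$ and $V$.

Let $U_p$ be the chaos component of order $p$, and put $\Gamma(U,V)=\sum_pp^{-1}\langle\nabla U_p,\nabla V\rangle$. We use two standard facts \citep[Chapter~2]{nourdin2012}. First, Gaussian integration by parts gives $\E\Gamma(U,V)=\Cov(U,V)$ and $\E[Ue^{iV}]=i\,\E[\Gamma(U,V)e^{iV}]$, for any polynomial $V$. Second, by the product formula, $\Gamma(I_p(\mathsf u),I_q(\mathsf v))$ is a linear combination of the integrals $I_{p+q-2r}$ of the symmetrized contractions $\mathsf u\otimes_r\mathsf v$, for $1\le r\le\min(p,q)$. The coefficients depend only on $p,q,r$.

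We claim that $\Var\Gamma(U,V)\to0$. Let $\mathsf u$ and $\mathsf v$ be the kernels of $U_p$ and $V_q$; their norms are bounded. The term $r=p=q$ is constant. If $r<p$, then $p\ge3$ and $\mathsf u=u^{[p]}$, so the contraction tends to zero by~\eqref{eq:schatten} and~\eqref{eq:regular}.

There remains the case $r=p<q$, in which $\mathsf v=h^{[q]}$. Put $z_i=\|P_i^{\otimes p}\mathsf u\|$. By~\eqref{eq:planes},
\[
z_i\le|u_i|+|(\Phi w)_i|\quad(p=1),\qquad z_i\le|u_i|+|(E^{\circ p}u)_i|\quad(p\ge3).
\]
In both cases $\|z\|$ is bounded and $\|z\|_\infty\to0$. The tensor $\mathsf u\otimes_p\Xi_{q,i}$ has norm at most $z_i$ and lies in the range of $P_i^{\otimes(q-p)}$. Since $|C_{ij}|\le D_n^{1/4}$ for $i\ne j$,
\[
\|\mathsf u\otimes_p\mathsf v\|^2\le\sum_{i,j}|h_ih_j|\,z_iz_j\,|C_{ij}|\le\|h\|^2\bigl(\|z\|_\infty^2+D_n^{1/4}\|z\|^2\bigr)\to0 .
\]
This proves the claim. Taking $V=U$ also gives $\Var\Gamma(U,U)\to0$.

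Now let $\varphi(t)=\E e^{i(tU+V)}$. Uniformly for $t\in[0,1]$,
\[
\varphi'(t)=-\E\bigl[\Gamma(U,tU+V)\,e^{i(tU+V)}\bigr]=-\bigl(t\Var U+\Cov(U,V)\bigr)\varphi(t)+o(1).
\]
Solving this equation on $[0,1]$ proves the lemma.
\end{proof}

\section{Derivation of the learning curves and the boundary}
\label{app:curves}

We prove Theorem~\ref{thm:curves} in the first four steps and Theorem~\ref{thm:boundary} in the last three.

\paragraph{Predictions are conditionally Gaussian.}
Fix $\tau\in(0,\infty]$, let $u=A_\tau(C+\beta)c(x)$ and freeze the inputs. The part of $\tilde f_\tau(x)$ that depends on the labels is
\[
u^\top y=W\bigl(aF_\tau(S)\phi(x)\bigr)+u^\top\xi .
\]
The part that depends on the initialization is Gaussian and independent of the rule and the labels. Consider the vector
\[
\mathbf Z=\bigl(g_\star(x),\tilde f_\tau(x),g_\star(x'),\tilde f_\tau(x')\bigr).
\]
Apart from the initialization, every fixed linear combination of its entries has the form $W(v)+\tilde u^\top\xi$, with $\|v\|$ bounded and $\tilde u$ regular by Lemma~\ref{lem:regular}. Apply Lemma~\ref{lem:decouple} with $U=\tilde u^\top\xi$ and $V=W(v)$. It shows that the conditional characteristic function of $\mathbf Z$ is within $o(1)$ of the centered Gaussian one with the same covariance.

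By~\eqref{eq:moments} and $\|Yu\|\to0$, this covariance has entries $\langle\phi(\cdot),\psi(S)\phi(\cdot)\rangle+o(1)$, with arguments in $\{x,x'\}$. The function $\psi$ is $1$ for two values of $g_\star$, $aF_\tau$ for a mixed pair, and the integrand of $q_\tau$ for two values of $\tilde f_\tau$. Each is continuous on $[0,\infty]$. Since $S$ is independent of $(x,x')$, inequality~\eqref{eq:tensor} shows that the entries linking $x$ to $x'$ tend to zero in probability. This step has not used~\eqref{eq:S}.

\paragraph{The spectral measure concentrates.}
Let $\psi(s)=1/(s+z)$ with $z>0$. Deleting $x^i$ changes $\langle\phi_0,\psi(S)\phi_0\rangle$ by at most $\langle\phi_0,(S_i+z)^{-1}\phi_i\rangle^2$. The Efron--Stein inequality and~\eqref{eq:tensor} give
\[
\E\Bigl(\langle\phi_0,\psi(S)\phi_0\rangle-\int\psi\,d\nu_x\Bigr)^2\le z^{-4}\,n\,\E\kappa(x,x')^4\to0 .
\]
The closed span of these functions and the constants contains all powers of $1/(s+1)$, by differentiation in $z$. It is therefore all of $C[0,\infty]$, and the convergence holds for every continuous $\psi$.

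\paragraph{Convergence at a fixed time.}
The measures $\nu_x$ and $\nu_{x'}$ are independent. By the two preceding steps and~\eqref{eq:S}, $\mathbf Z$ converges in law to two independent copies of one pair. Given $\nu$, this pair is centered Gaussian with variances $1$ and $q_\tau$ and covariance $m_\tau$. For $\tau\ge\tau_0$ we have $\sqrt{q_\tau}\ge m_\tau\ge m_{\tau_0}>0$, so neither coordinate has atoms. The two signs differ with probability $\mathcal E(\tau)$.

It follows that the first two moments of $\Egen(\tilde f_\tau)$ tend to $\mathcal E(\tau)$ and $\mathcal E(\tau)^2$. Hence $\Egen(\tilde f_\tau)\to\mathcal E(\tau)$ in probability. In the same way, $\Prob_x\{|\tilde f_\tau(x)|\le2\eta\}$ converges in probability to a constant that is at most
\[
\varrho(\eta):=\E\min(1,2\eta/m_{\tau_0}),
\]
and $\varrho(\eta)\to0$ as $\eta\to0$.

\paragraph{Uniformity in time.}
By dominated convergence, $\mathcal E$ is continuous on $[\tau_0,\infty]$. Choose a finite partition $\tau_0<\tau_1<\dots<\tau_l=\infty$ such that, on each cell, $\mathcal E$ varies by at most $\eta$ and $e^{-b_0\tau/4}$ has integral at most $\eta^2$. For $\tau\in[\tau_j,\tau_{j+1}]$, Lemma~\ref{lem:reduction} bounds $|\Egen(f_\tau)-\Egen(\tilde f_{\tau_j})|$ by
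\[
\Prob_x\{|\tilde f_{\tau_j}(x)|\le2\eta\}+\Prob_x\{\Theta>1/\eta\}+\Prob_x\Bigl\{\sup_{\tau\ge\tau_0}|f_\tau(x)-\tilde f_\tau(x)|>\eta\Bigr\}.
\]
The last two terms do not depend on $j$. Therefore
\[
\limsup_n\ \E\sup_{\tau\ge\tau_0}|\Egen(f_\tau)-\mathcal E(\tau)|\le\varrho(\eta)+M\eta .
\]
Letting $\eta\to0$ proves Theorem~\ref{thm:curves}.\qed

\paragraph{The sign of the derivative.}
Fix a realization of $\nu$. Following \citet[Appendix~C]{bz2026}, put $z=s+\beta$ and
\[
R_\tau(s)=(s+\bc)A_\tau(z),\qquad L_\tau(s)=\frac{z}{e^{\tau z}-1},\qquad
\mathsf M=\int F_\tau\,d\nu,\qquad\mathsf Q=\int F_\tau R_\tau\,d\nu .
\]
At $s=\infty$ we have $F_\tau=R_\tau=1$ and $L_\tau=0$. The error is a strictly increasing function of
\begin{equation}
\frac{q_\tau}{m_\tau^2}=\frac{\mathsf Q}{\mathsf M^2}+\frac{\delta_0}{a^2\mathsf M^2}\int s\,r_\tau^2\,d\nu .
\label{eq:ratio}
\end{equation}
The last term is nonincreasing in $\tau$. Since $\partial_\tau F_\tau=L_\tau F_\tau$ and $\partial_\tau R_\tau=L_\tau R_\tau$,
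\begin{equation}
\partial_\tau\frac{\mathsf Q}{\mathsf M^2}=\frac1{\mathsf M^3}\iint F_\tau(s)F_\tau(s')\,[R_\tau(s)-R_\tau(s')]\,[L_\tau(s)-L_\tau(s')]\,\nu(ds)\,\nu(ds').
\label{eq:pair}
\end{equation}
The function $L_\tau$ is strictly decreasing in $s$, and direct differentiation gives
\begin{equation}
z^2e^{\tau z}\,\partial_sR_\tau=\tau z^2-(\bc-\beta)\bigl(e^{\tau z}-1-\tau z\bigr).
\label{eq:Rprime}
\end{equation}
If $\beta\ge\bc$, this expression is positive, so~\eqref{eq:pair} is nonpositive. If $\tau(\bc-\beta)\ge2$, it is negative, because $e^t-1-t>t^2/2$ for $t>0$; then~\eqref{eq:pair} is nonnegative. Both signs are strict when $\nu$ is spread. Averaging over $\nu$ proves (a) and~(b).

\paragraph{Initialization does not prevent the late increase.}
This step is the late-time argument of \citet{bz2026}. Let $\beta<\bc$, let $\nu$ be spread, and let $s_0<\infty$ be the infimum of the support of $\nu$ restricted to $(0,\infty)$. We have $\mathsf M'=\int sr_\tau\,d\nu>0$ and
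\[
\partial_\tau\frac{\mathsf Q}{\mathsf M^2}=\frac{2\mathsf M'}{\mathsf M^2}\left(\frac{\int sr_\tau R_\tau\,d\nu}{\int sr_\tau\,d\nu}-\frac{\mathsf Q}{\mathsf M}\right).
\]
As $\tau\to\infty$, $R_\tau$ converges uniformly to the strictly decreasing function $R_\infty(s)=(s+\bc)/(s+\beta)$, and the normalized measure $sr_\tau\,d\nu$ concentrates at $s_0$. The bracket therefore tends to $R_\infty(s_0)-\int F_\infty R_\infty\,d\nu/\int F_\infty\,d\nu$, which is positive. The derivative of the last term in~\eqref{eq:ratio} is $o(\mathsf M')$, since $\sup_s(s+\beta)r_\tau(s)\to0$. This proves~(c).

\paragraph{The constant two is optimal.}
In the original RAF model, $\nu$ is spread and supported in $[0,s_+]$, with $s_+=(1+\sqrt\alpha)^2$. Since $e^t-1-t<t^2e^t/2$ for $t>0$, expression~\eqref{eq:Rprime} is positive on this interval whenever
\[
\tau\le\frac2{\bc-\beta}\exp\Bigl(-\frac{2(s_++\beta)}{\bc-\beta}\Bigr).
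\]
By~\eqref{eq:pair}, the error strictly decreases up to this time. As $\varepsilon\to1$ with $\alpha$ and $\beta$ fixed, $\bc\to\infty$ and the exponential factor tends to one. This completes the proof of Theorem~\ref{thm:boundary}.\qed

\section{Why no linear learner beats the critical interpolator}
\label{app:opt}

To use Lemma~\ref{lem:decouple}, we must approximate the sign of an arbitrary score by a continuous function of boundedly many normalized sums of labels. We do this first, and then prove Theorem~\ref{thm:opt}.

\paragraph{An arbitrary score is rarely close to zero.}
We use two anticoncentration inequalities, with an absolute constant $M_0$. For independent variables $Z_i$, independent copies $Z_i'$ and $\lambda>0$, \citet{esseen1968} proved
\begin{equation}
\sup_z\Prob\Bigl\{\Bigl|\sum_iZ_i-z\Bigr|\le\lambda\Bigr\}\le M_0\lambda\Bigl(\sum_i\E\min\{(Z_i-Z_i')^2,\lambda^2\}\Bigr)^{-1/2}.
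\label{eq:esseen}
\end{equation}
For a nonzero polynomial $H$ of degree at most three in any number of Gaussian variables, \citet{carbery2001} proved
\begin{equation}
\Prob\{|H|\le t\,\|H\|_{L^2}\}\le M_0\,t^{1/3}.
\label{eq:cw}
\end{equation}

\begin{lemma}\label{lem:anti}
For every $\eta>0$ there are an integer $L$ and a number $t>0$, depending only on $\eta$ and $\varepsilon$, with the following property. Fix inputs with $D_n\le1$ and a score $f=h_0+h^\top y$. Reorder the examples so that $|h_1|\ge\dots\ge|h_n|$, and put $T=\sum_{i>L}h_iy^i$ and $\varsigma^2=\Var T$. Then either $T$ is identically zero, or $\varsigma>0$ and $\Prob\{|f|\le t\varsigma\}\le\eta$.
\end{lemma}

\begin{proof}
Let $\rho^2=\sum_{i>L}h_i^2$, and suppose $\rho>0$. Then $\varsigma>0$ by~\eqref{eq:varlower}. Put $\lambda=\rho/\sqrt L$. If $|h_L|\ge\lambda$, the first $L$ terms show that $\sum_i\min(h_i^2,\lambda^2)\ge L\lambda^2$. If $|h_L|<\lambda$, the remaining terms give the same bound. Given the rule, two independent copies of a label differ with probability at least $\varepsilon/2$. Applying~\eqref{eq:esseen} conditionally on the rule gives
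\begin{equation}
\Prob\{|f|\le\rho/\sqrt L\}\le M_0\sqrt{2/(\varepsilon L)}\le\eta
\label{eq:small}
\end{equation}
for large $L$. Fix such an $L$.

Next suppose $\varsigma\ge R\rho$, where $R\ge2$. By~\eqref{eq:tail}, the chaoses of $T$ of order at least five have total variance at most $2\rho^2$. The rest of $T$ is a polynomial of degree at most three, with variance at least $\varsigma^2/2$. Inequality~\eqref{eq:cw} and Chebyshev's inequality give, for all $z\in\R$ and $t_1>0$,
\[
\Prob\{|T-z|\le t_1\varsigma\}\le2M_0\,t_1^{1/3}+\frac2{(t_1R)^2}.
\]
The variable $f-T$ takes at most $2^L$ values. Choose $t_1$ small and then $R$ large, so that $2^L$ times this bound is at most $\eta$. A union bound gives $\Prob\{|f|\le t_1\varsigma\}\le\eta$.

If instead $\varsigma<R\rho$, use~\eqref{eq:small}. In both cases $t=\min\{t_1,1/(R\sqrt L)\}$ works.
\end{proof}

\paragraph{The residual is uncorrelated with the labels.}
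Freeze the inputs and the seed. Let $u=(C+\bc)^{-1}c(x)$, which is regular by Lemma~\ref{lem:regular}. The residual $e(x)=g_\star(x)-\hat g(x)$ can be written as
\[
e(x)=W(w)-\frac1a\,u^\top\xi,\qquad w=\phi(x)-\Phi^\top u=\bc(S+\bc)^{-1}\phi(x).
\]
Here $\|w\|\le1$ and $\Phi w=\bc u$. Thus every fixed linear combination of $e(x)$ and $e(x')$ satisfies the hypotheses on $U$ in Lemma~\ref{lem:decouple}. By~\eqref{eq:moments} and the identity $a^2\bc=1-a^2$,
\begin{equation}
\Cov(y,e(x))=a\bc u-\frac{(1-a^2)u+Yu}{a}=-\frac{Yu}{a},
\label{eq:orth}
\end{equation}
and the norm of this vector tends to zero. This is where the value of $\bc$ is used. Similarly,
\[
\Cov(e(x),e(x'))=\bc\langle\phi(x),(S+\bc)^{-1}\phi(x')\rangle+o(1),\qquad\Var e(x)=1-\chi(x)+o(1).
\]
The first quantity tends to zero in probability by~\eqref{eq:tensor}, and we include this among the frozen limits.

\paragraph{The residual is independent of the committee.}
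Put
\[
H(x)=\hat y(x)\,[\sign g_\star(x)-\omega(x)].
\]
We claim that $\E[H(x)H(x')]\to0$ along the frozen sequence.

Fix $\eta>0$, and apply Lemma~\ref{lem:anti} to each of the $2J$ scores $f_j(x)$ and $f_j(x')$. If its tail $T$ is not identically zero, replace the sign of the score $f$ by $f/(t\varsigma)$ clipped to $[-1,1]$. Otherwise keep the sign and set $T/\varsigma=0$. In either case the result is a function of $L$ labels and of $T/\varsigma$ that is bounded by one and $(1/t)$-Lipschitz in its last argument. Extend $\Psi_x$ and $\Psi_{x'}$ multilinearly to $[-1,1]^J$. These replacements alter $H(x)H(x')$ with probability at most $2J\eta$, and so change its mean by at most $16J\eta$.

Let $\mathbf V$ collect $\hat g(x)$, $\hat g(x')$ and the $2J(L+1)$ arguments just described. A fixed linear combination $V$ of its entries has the form $h^\top y=W(a\Phi^\top h)+h^\top\xi$ and has bounded variance. Hence $\|h\|$ is bounded by~\eqref{eq:varlower}, and~\eqref{eq:orth} shows that $V$ is asymptotically uncorrelated with $e(x)$ and $e(x')$.

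From any subsequence, extract a further one along which
\begin{itemize}
\item $\mathbf V$ converges in law;
\item $\chi(x)\to\chi$ and $\chi(x')\to\chi'$;
\item the two Boolean functions do not change with $n$;
\item the $2J$ Lipschitz functions converge locally uniformly.
\end{itemize}
By Lemma~\ref{lem:decouple}, $(e(x),e(x'),\mathbf V)$ converges in law to a triple $(e,e',\mathbf V_\infty)$ with independent components, where $e\sim\N(0,1-\chi)$ and $e'\sim\N(0,1-\chi')$.

Let $\hat g$ be the entry of $\mathbf V_\infty$ corresponding to $\hat g(x)$. The sum $\hat g+e$ is standard Gaussian, because $g_\star(x)$ is, and so it is almost surely nonzero. In particular, $\hat g\ne0$ almost surely if $\chi=1$. The continuous mapping theorem therefore applies, and the bracket in $H(x)$ converges jointly with all the other factors to
\[
\sign(\hat g+e)-\erf\frac{\hat g}{\sqrt{2(1-\chi)}} ,
\]
where the last term is read as $\sign\hat g$ if $\chi=1$. This variable has mean zero given $(e',\mathbf V_\infty)$. The limits of all the other factors of the modified product are functions of $(e',\mathbf V_\infty)$. The mean of the modified product thus tends to zero. Since $\eta$ and the subsequence were arbitrary, the claim follows.

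\paragraph{The excess-error identity.}
Averaging over the inputs and the seed gives $\E(\E_xH(x))^2=\E[H(x)H(x')]\to0$. Hence
\begin{equation}
\begin{aligned}
\Egen(\hat y)&=\tfrac12-\tfrac12\E_x[\hat y\,\omega]+o_\Prob(1)\\
&=\tfrac12\E_x\bigl[1-|\omega|\bigr]+\E_x\bigl[|\omega|\,\ind\{\hat y\ne\sign\hat g\}\bigr]+o_\Prob(1).
\end{aligned}
\label{eq:bayes}
\end{equation}
It remains to replace $\hat g$ by $\fc$. Lemma~\ref{lem:reduction} with $\beta=\bc$ and $\tau=\infty$ gives $\fc(x)-a\hat g(x)\to0$ in probability. For every $\eta>0$, therefore,
\[
\E\bigl[|\omega|\,\ind\{\sign\fc\ne\sign\hat g\}\bigr]\le\E\bigl[|\omega|\,\ind\{|\hat g|\le\eta\}\bigr]+o(1).
\]
When $\chi(x)\le1/2$, the integrand on the right is at most $\erf\eta\le2\eta$. When $\chi(x)>1/2$, the first step of Appendix~\ref{app:curves} shows that $\hat g(x)$ is conditionally asymptotically $\N(0,\chi(x))$. The event $\{|\hat g(x)|\le\eta\}$ then has conditional probability at most $2\eta+o_\Prob(1)$.

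The left side therefore tends to zero, and $\sign\hat g$ may be replaced by $\sign\fc$ in~\eqref{eq:bayes}. Since $\fc$ is itself a linear learner, we can subtract the resulting identity for $\sign\fc$ from the one for $\hat y$. This proves~\eqref{eq:excess}.

Under~\eqref{eq:S}, Eq.~\eqref{eq:Estar} is Theorem~\ref{thm:curves} at $\beta=\bc$ and $\tau=\infty$, where $q_\infty=am_\infty$. The limiting law of $\hat g(x)$ then has no atom at zero, and $|\omega|\ge\erf(|\hat g|/\sqrt2)$. So the weighted disagreement in~\eqref{eq:excess} tends to zero if and only if the unweighted disagreement does. This completes the proof of Theorem~\ref{thm:opt}.\qed

\section{Examples and the threshold $n\asymp d^2$}
\label{app:examples}

\paragraph{Two criteria for incoherence.}
Given $x^i$, the $i$th sum in the definition of $D_n$ has $n$ independent terms. Let $\vartheta=\sup_x(\E_{x'}\kappa(x,x')^8)^{1/2}$. Each sum has conditional mean at most $n\vartheta$ and conditional variance at most $n\vartheta^2$. Bounding the largest deviation by the Euclidean norm of all the deviations gives
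\begin{equation}
\E D_n\le n\vartheta+\sqrt{Nn}\,\vartheta\le3n\vartheta .
\label{eq:crit1}
\end{equation}
Alternatively, bounding the maximum by the $\ell^q$ norm and using Minkowski's inequality gives, for $p,q\ge1$,
\begin{equation}
\E\max_i\sum_{j\ne i}|\kappa(x^i,x^j)|^p\le N^{1/q}\,n\,\|\kappa\|_{L^{pq}}^p .
\label{eq:crit2}
\end{equation}

\paragraph{Rules of degree $p$.}
We have $\E_{x'}\kappa^2=1/N_p$. A spherical harmonic $H$ of degree $p$ satisfies $\|H\|_{L^q}\le(q-1)^{p/2}\|H\|_{L^2}$ for $q\ge2$ \citep{beckner1992}. Thus~\eqref{eq:crit1} gives
\begin{equation}
\E D_n\le3\cdot49^p\,n/N_p^2,
\label{eq:sphere}
\end{equation}
which proves Proposition~\ref{prop:examples}(a).

By rotation invariance, $\nu_x$ does not depend on $x$. Since $\E\phi\phi^\top=\Id/N_p$, we get $\int\psi\,d\nu_x=N_p^{-1}\E\Tr\psi(C)$ whenever $\psi(0)=0$. If $n/N_p\to\alpha$, the empirical spectral distribution of $C$ converges to $\rho_\alpha$ \citep[Section~1.1.1]{misiakiewicz2022}. This gives~\eqref{eq:S}.

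For admissibility, recall that $r^m$ is a convex combination of $Q_0,\dots,Q_m$, in which the weight of $Q_m$ tends to one as $d\to\infty$. Hence $\sigma=\sum_j\sigma_{j,d}Q_j$ with $\sigma_{j,d}\ge0$ and $\sum_j\sigma_{j,d}=\sigma(1)$. Dominated convergence gives $\sigma_{j,d}\to\sigma_j$. Divide the kernel by $\sigma_{p,d}$, and let $k_{\rm lo}$ and $k_{\rm hi}$ collect the degrees below and above $p$. Then $k_{\rm lo}$ has rank $O(d^{p-1})$, and $k_{\rm hi}(x,x)\to b$. By orthogonality, $\E k_{\rm hi}^2\le M/N_{p+1}=o(1/n)$.

We have $\bar K\succeq\bar C$. Also, for some $j>2p$, $\bar K$ dominates a fixed positive multiple of the matrix with entries $(x^{i\top}x^l/d)^j$. This matrix has unit diagonal, and its off-diagonal part has mean squared Frobenius norm $O(n^2d^{-j})\to0$. Averaging the two lower bounds gives $\bar K\succeq b_0(\Id+\bar C)$ with probability tending to one.

Finally, let $p=1$ and let $\sigma$ be as in \citet{bz2026}: positive semidefinite, of class $C^3$ near zero, with $\sigma'(0)>0$ and $b=[\sigma(1)-\sigma(0)-\sigma'(0)]/\sigma'(0)>0$. Divide by $\sigma'(0)$ and take $k_{\rm lo}=\sigma(0)/\sigma'(0)$. Since $|\sigma|\le\sigma(1)$, we have $|k_{\rm hi}|\le M\kappa^2$. The linearization theorem of \citet{elkaroui2010} gives, in operator norm,
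\[
\bar K=\frac{\sigma(0)+\sigma''(0)/(2d)}{\sigma'(0)}\,\bm1\bm1^\top+\bar C+b\,\Id+o_\Prob(1).
\]
The numerator is at least $-o(1/d)$, because $\E\sigma(\kappa)\ge0$. The required lower bound follows, which proves part~(b).

\paragraph{Anisotropic inputs and targets.}
Normalize $\Tr\Sigma\Omega=1$, and put $z=\Omega^{1/2}x$ and $z'=\Omega^{1/2}x'$. Considering separately the case in which both squared norms are at least $1/2$ gives
\[
|\kappa(x,x')|\le2|z^\top z'|+2\bigl|\|z\|^2-1\bigr|+2\bigl|\|z'\|^2-1\bigr| .
\]
The three expressions inside the absolute values on the right are centered Gaussian quadratic forms of variance at most $2/d_{\rm eff}$. Gaussian hypercontractivity yields $\|\kappa\|_{L^{4q}}\le M_q\,d_{\rm eff}^{-1/2}$. By~\eqref{eq:crit2}, $\E D_n=O(n^{1+1/q}d_{\rm eff}^{-2})$, which tends to zero for large fixed $q$. This proves part~(c).\qed

\paragraph{Early stopping succeeds at $n\asymp d^2$.}
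We turn to Proposition~\ref{prop:sharp}. Its last sentence follows from~\eqref{eq:sphere} and from~\eqref{eq:crit2} with $\|\kappa\|_{L^{pq}}=O(d^{-1/2})$.

For fixed $n$, $f_\tau(x)/\tau$ converges uniformly to $k(x)^\top y$ as $\tau\to0$. Choose $\tau_n$ so that the difference is at most one. Given $w_\star$ and $x$, the sum $k(x)^\top y$ has independent terms of variance $O(1/d)$. The even powers of $\kappa$ contribute nothing to their mean, which equals
\[
(1-\varepsilon)\,\E|\kappa|\;\frac{g_\star(x)}{\|w_\star\|}=\frac{a+o_\Prob(1)}{d}\,g_\star(x).
\]
Therefore $(d/n)\,f_{\tau_n}(x)/\tau_n-ag_\star(x)\to0$ in probability, and $\E\,\Egen(f_{\tau_n})\to0$.

\paragraph{Interpolation fails at $n\asymp d^2$.}
Let $k_2=\kappa+\frac b2\kappa^2$, with training matrix $K_2$, and put $h=(K_2+b/2)^{-1}k_2(x)$. The proofs of~\eqref{eq:loo}, \eqref{eq:second} and~\eqref{eq:deloc} use only that the feature map is bounded. Applying them with $k_2$ in place of $\kappa$ gives
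\[
\|h\|\le M,\qquad\E(h^\top y)^2\le M,\qquad\E\|h\|_6^6\le Mn\,\E k_2(x,x')^6=O(1/d).
\]
Moreover,
\[
f_\infty(x)-h^\top y=\tfrac b2\bigl(c(x)^{\circ8}-E^{\circ8}h\bigr)^\top K^{-1}y .
\]
Since $\E\|\bar E^{\circ8}\|_F^2=O(n^2d^{-8})=O(d^{-4})$, we have $K\succeq(b/4)\Id$ with probability tending to one, and this difference is $O_\Prob(1/d)$.

We next show that $\|h\|$ does not tend to zero. The kernel $k_2$ has the feature map $(\phi,\sqrt{b/2}\,\phi\phi^\top)$, whose second component is a symmetric matrix. For symmetric $T$,
\[
\E(\phi^\top T\phi)^2=\frac{2\|T\|_F^2+(\Tr T)^2}{d(d+2)} .
\]
Odd moments vanish and $\E\phi\phi^\top=\Id/d$. For large $d$, the second-moment operator of this feature map is therefore at least $b/(d(d+2))$. Hence
\[
\E\|h\|^2\ge\frac{b}{d(d+2)}\;\E\Tr\bigl[K_2(K_2+b/2)^{-2}\bigr].
\]
The expected spectral distribution of $C^{\circ2}$ has mean one and second moment at most $1+3\theta$. By the Paley--Zygmund inequality, it gives mass at least $p_0=1/(4+12\theta)$ to $[1/2,\infty)$. Now $K_2\succeq\frac b2C^{\circ2}$ and $\Tr K_2=n(1+b/2)$. By Markov's inequality, the expected spectral distribution of $K_2$ gives mass at least $p_0/2$ to $[b/4,(2+b)/p_0]$. Thus $\liminf\E\|h\|^2>0$.

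Combining these estimates, there are constants $\eta,M_1>0$ such that, for large $d$ and with probability at least $\eta$ over the inputs and the rule,
\[
\|h\|\ge\eta,\qquad\|h\|_\infty\le d^{-1/12},\qquad\bigl|\E[h^\top y\mid\text{inputs},w_\star]\bigr|\le M_1 .
\]
On this event, $h^\top y$ is conditionally a sum of independent, uniformly small terms, with total variance at least $\varepsilon\eta^2$. By the Berry--Esseen theorem, the conditional probability that $\sign(g_\star(x))\,h^\top y<-1$ is bounded away from zero. Since $f_\infty(x)-h^\top y\to0$ in probability, we conclude that $\liminf\E\,\Egen(f_\infty)>0$.\qed

\end{document}
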